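# A Finite Markov Decision Process That Is Unsolvable on a Whole Interval of Discount Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonstationary, infinite horizon problem is well-posed if finitely many periods of data determine an optimal first decision. Lortz showed that every forecast for the discrete asset selling problem is well-posed for almost every discount factor. We ask whether this holds for every finite Markov decision process with bounded, time-varying costs whose first decisions have distinct immediate costs.

It does not. For every $\alpha_0\in(0,1)$ we construct such a process that has no forecast horizon at any discount factor in $[\alpha_0,1)$. The number of states is an absolute constant, and the transition probabilities are stationary and strictly positive. More generally, any relatively closed subset of $[\alpha_0,1)$ can be prescribed as the unsolvable part of that interval. Random transitions are essential: with deterministic transitions and the same assumptions on costs, the unsolvable discount factors have Hausdorff dimension zero.

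## 1 Introduction

A decision maker facing time-varying costs can learn only finitely many of them before acting. If two first decisions are tied over the infinite horizon, a change in the distant future may break the tie either way, and no finite forecast suffices. Such ties are usually regarded as accidents, to be removed by a slight change in the interest rate.

Lortz [9, Theorem 6.11] justified this view for asset selling, a nonstationary Markov decision process (MDP) with finitely many states and actions. There, every forecast is well-posed for all but finitely many discount factors. The proof uses the fact that the value of keeping the asset increases with the discount factor.

We ask whether finiteness of the model already gives well-posedness for almost every discount factor. One trivial obstruction must be excluded, since two equally priced decisions leading to identical copies of a problem are always tied. We therefore require the first decisions to have distinct immediate costs. Theorem 5.1 shows that the answer is still no, and that the failure can cover all of $[\alpha_0,1)$. Theorem 5.2 shows that the answer is yes when transitions are deterministic.

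### 1.1 Literature Review

Bean and Smith [3] proved that the optimal strategy of a deterministic problem is unique for almost all interest rates, under the assumption that optimal strategies are eventually cyclic. Ryan and Bean [12] showed that ties can occur in general and proposed perturbing costs to resolve them. Well-posedness is characterized by coalescence for classes of deterministic problems in [9, 10].

For nonhomogeneous MDPs, Cheevaprawatdomrong et al. [4] studied well-posedness and gave an unsolvable asset selling instance. For stationary MDPs, the dependence of the required horizon on the discount factor is studied in [5, 8]. We know of no earlier finite MDP with distinct immediate costs that is unsolvable on a set of discount factors of positive measure.

Our construction borrows several devices. Balaji et al. [1] simulate arithmetic programs by value iteration. Storing a stack in one real number follows Siegelmann and Sontag [13]. Bit extraction and repeated folding are standard in neural network approximation [2, 14], where medians of shifted computations are used to repair errors near rounding thresholds [11]. The difficulty here is to obtain an exact identity from a recursion of fixed size that can never amplify a value.

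The deterministic theorem uses Gusfield's halving argument for parametric shortest paths [7]. See [6] for its extension to polynomial arc costs.

### 1.2 Overview of Approach

We need costs incurred after the first period to cancel a fixed immediate cost at every discount factor $\beta$ in an interval. No single pair of strategies can do this, because a power series without constant term cannot equal a nonzero constant on an interval. The optimal strategies must vary with $\beta$.

We expand the number 1 greedily in the powers $\beta^2,\beta^4,\beta^8,\dots$. The absolute remainders $\rho_l$ tend to zero, so
$$-1=\sum_{l\ge1}(\rho_l^k-\rho_{l-1}^k).$$
For even $k$, the $l$th term involves only powers $\beta^t$ with $t\ge 2^l$. For large $k$, it is so small that the dynamic programming recursion can compute it exactly, despite the losses incurred in finding the digits of the expansion.

Section 2 gives the model, and §3 shows how a forecast computes. Section 4 carries out the construction, and §5 proves the two theorems. Two technical proofs are in the Appendix.

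## 2 Model and Assumptions

Periods are numbered $t=0,1,\dots$. A *process* consists of a finite state set, a finite action set, an initial state $s_0$, and transition probabilities. A *forecast* $\phi$ assigns a cost $c_t(s,x)\in[0,1]$ to each period $t$, state $s$ and action $x$. The objective is to minimize expected total cost with discount factor $\alpha\in(0,1)$. Let $\Phi^N(\phi)$ be the class of forecasts that agree with $\phi$ in all periods $t<N$.

**Definition 2.1.** Period $N$ is a *forecast horizon* for $\phi$ if some first decision at $s_0$ is optimal for every forecast in $\Phi^N(\phi)$. We call $\phi$ *well-posed* if it has a forecast horizon.

**Definition 2.2.** A forecast is *separated* if the numbers $c_0(s_0,x)$ are pairwise distinct.

Let $V_x^N(\alpha)$ be the minimum expected cost over the periods $t<N$ when the first decision is $x$.

**Lemma 2.3.** *If $V_x^N+\alpha^N/(1-\alpha)<V_y^N$ for all $y\ne x$, then $N$ is a forecast horizon. Hence a forecast with a unique optimal first decision is well-posed, and a separated forecast is well-posed for all sufficiently small $\alpha$.*

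*Proof.* The periods $t\ge N$ contribute between $0$ and $\alpha^N/(1-\alpha)$. For the two consequences, take $N$ large and $N=1$, respectively. □

## 3 Computing with a Forecast

In §§3–4 the discount factor is written $\beta$.

**Definition 3.1.** A *program* has finitely many registers, initially zero, each holding a function of $\beta$. It runs through the periods in decreasing order. In each period it executes a finite list of instructions that does not depend on $\beta$. An instruction in period $t$ overwrites one register by
$$\lambda\beta^t\quad(|\lambda|\le1),\qquad (y\pm y')/2,\qquad\text{or}\qquad |y|/2,$$
where $y,y'$ are registers. The first kind of instruction is called a *load*.

In period $t$ all registers are bounded by $\beta^t$, and every instruction is nonexpansive in the maximum norm. A program with infinitely many periods therefore has well-defined values: start it in period $N$ and let $N\to\infty$.

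We use the following observations freely.

- Registers can be copied and halved. Any fixed expression built from sums, differences, absolute values, maxima and minima can be evaluated up to a fixed factor $2^{-m}$.
- *Delaying* a program by $d$ periods, and multiplying any inputs by $\beta^d$, multiplies its output by $\beta^d$.
- To *accumulate* $y$ is to replace a designated register $z$ by $(z+y)/2$.

**Lemma 3.2.** *Consider a program with at most $K$ instructions per period. Introduce two states $y^+,y^-$ for each register $y$. For each period $t$ and state $s$ there are a nonempty set of permitted distributions $p$ on these states, with entries in $2^{-K}\mathbb Z$, and costs $c_t(s,p)\in[0,1]$, all independent of $\beta$, with the following property. The optimal present values*
$$U_t(s)=\min_{p\text{ permitted}}\Big[\beta^tc_t(s,p)+\sum_{s'}p(s')U_{t+1}(s')\Big]\tag{3.1}$$
*satisfy $y=U_t(y^+)-U_t(y^-)$ at the end of period $t$.*

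*Proof.* First suppose that the program starts in a finite period, and use backward induction. Expressions of the form (3.1) are closed under averages and minima. At the start of period $t$, each register is a difference $f^+-f^-$ of two such expressions, namely $f^\pm=U_{t+1}(y^\pm)$.

Each instruction preserves this property. For a load, take $f^\pm=\beta^t\max(\pm\lambda,0)+U_{t+1}(s)$ with any fixed $s$. For an average, average the two representations, first exchanging the two parts of a subtracted register. For an absolute value, use
$$|f^+-f^-|/2=(f^++f^-)/2-\min(f^+,f^-).$$
Each instruction at most doubles the denominators of the probabilities. The expressions reached at the end of the period define (3.1). The infinite case follows by taking limits. □

An *$n$-bit digit* is a multiple $a$ of $2^{1-n}$ in $(-1,1]$. We identify it with the unique word $x_1\dots x_n\in\{\pm1\}^n$ such that
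$$a=2^{-n}+\sum_{i=1}^n x_i2^{-i}.$$
A *stack of scale* $u>0$ holding the word $x_1\dots x_m$ is a pair of registers $(u,z)$ with $z=u\sum_i x_i4^{i-m-1}$. Its top is $x_m$, and its *content* $z$ satisfies $|z|\le u/3$.

**Lemma 3.3.** *Given a stack of scale $u$, each of the following can be done with $O(1)$ registers, by instructions that do not depend on $a$.*

*(a) Suppose an $n$-bit digit $a$ is on top. Then $O(n)$ instructions remove it, leaving scale $64^{-n}u$. Given a register $Y$ with $|Y|\le64^{-n}u$, they also return $aY/4$.*

*(b) Let $b\ge n$ be an integer. Suppose registers $v$ and $w\ge u$ satisfy $|v/w-a|\le2^{-n}-2^{-b}$ for an $n$-bit digit $a$. Then $O(b)$ instructions put $a$ on top, leaving scale $2^{-b-2n-1}u$.*

See A.1 for the proof.

## 4 Cancelling an Immediate Cost

Fix $\beta_0\in(0,1/2)$ and let $J=[\beta_0,1/2]$. We construct a program that ends in period 1 and returns a negative constant for every $\beta\in J$.

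Let $Q$ be a large integer, and put
$$t_l=2^l,\qquad N_l=Qt_l,\qquad n_l=2N_l,\qquad m_l=n_1+\dots+n_l<4N_l,\qquad \tau_l=2^{-15N_l}.$$
Throughout this section, $C$ and the constants in $O(\cdot)$ are absolute unless a dependence is shown. A program is *small* if it has $O(1)$ registers and $O(Q)$ instructions per period. Thus $O(N_l)$ instructions fit into $t_l/2$ periods of a small program.

Every subroutine of level $l$ will use only periods $d\le C_*t_l$, for an absolute constant $C_*$. No other absolute constant depends on $C_*$ or $Q$. We choose $Q$ last, large enough that
$$\beta^d\ge2^{-N_l}\qquad(\beta\in J,\ 0\le d\le C_*t_l).\tag{4.1}$$

### 4.1 Expansions of One

For $j\ge1$ we will choose $\varepsilon_j\in[2^{3Q-N_j},2^{3Q-N_j+1}]$. Put
$$e_j=\varepsilon_j\beta^{t_j},\qquad h_j=2^{-n_j}e_j,\qquad h_0=1.$$
For large $Q$, the following hold on $J$:
$$2^Q\beta_0^2\ge8,\qquad h_{j-1}\le e_j/8,\qquad h_j\ge8\tau_j,\qquad \sum_{j\ge2}2t_j\varepsilon_j\le\tfrac13.\tag{4.2}$$
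For the second inequality, note that $e_1\ge2^Q\beta_0^2$ and that $h_{j-1}/e_j\le2(2^Q\beta)^{-t_{j-1}}$ for $j\ge2$. For the third, $h_j\ge2^{-4N_j}$ by (4.1). We also have $\varepsilon_j\le2^{1-N_j/4}\le1$ for $j\ge2$.

A *string* of length $l$ is a sequence $a=(a_1,\dots,a_l)$ in which $a_j$ is an $n_j$-bit digit. It is stored on a stack with $a_l$ on top. Its remainders are
$$R_j=R_j(a)=1-\sum_{i\le j}a_ie_i.$$
We call $R_j(a)\pm h_j$ the *boundary polynomials of level $j$*.

**Lemma 4.1.** *The $\varepsilon_j$ can be chosen so that no two boundary polynomials of levels $i<j$ both have absolute value at most $3\tau_j$ at the same point of $J$.*

See A.2 for the proof. We fix such a choice.

**Definition 4.2.** Fix $\beta\in J$ and a real *bias* $s$. A string of length $l$ is *$s$-feasible* if $|R_j+s|\le h_j$ for $1\le j\le l$. It is *$s$-safe* if $|R_j+s|\le h_j-\tau_l/4$ for these $j$. Its *violation* is
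$$\nu_s(a)=\sum_{j=1}^l\beta^{t_j}\big(|R_j+s|-h_j\big)^+.$$

Changing $a_j$ changes $R_j$ by at least $2h_j$, so at most one string of each length is $s$-safe.

A program's output is continuous in $\beta$, so it cannot round correctly everywhere. We therefore work with the four biases $\Sigma_l=\{\pm\tau_l,\pm2\tau_l\}$ at once.

**Lemma 4.3.** *For every $\beta\in J$ and $l\ge0$, the following hold for strings of length $l$.*

*(a) An $s$-feasible string exists whenever $|s|\le2\tau_l$.*

*(b) If $|s|\le\tau_l/2$, every $s$-feasible string is safe for at least two biases in $\Sigma_l$.*

*(c) At least three biases in $\Sigma_l$ have a safe string.*

*Proof.* For (a), let $a_je_j$ be a multiple of $2h_j$ nearest to $R_{j-1}+s$. Since $|R_{j-1}+s|\le2h_{j-1}\le e_j/4$, this defines a digit.

Call a level $j\le l$ *critical* if one of its boundary polynomials has absolute value at most $3\tau_l$ at $\beta$. By Lemma 4.1, at most one level is critical.

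Consider any $s$-feasible string with $|s|\le2\tau_l$. At a noncritical level, $|R_j|\le h_j+2\tau_l$ forces $|R_j|<h_j-3\tau_l$. Hence the safety inequality holds there for all four biases. It also follows that the digits before the critical level do not depend on $s$. If there is no critical level, we are done.

Let $j$ be critical. In (b) we have $|R_j|\le h_j+\tau_l/2$. The two negative biases are then safe if $R_j\ge0$, and the two positive biases are safe otherwise.

In (c), a bias $s$ can fail only if $R_{j-1}+s$ is within $\tau_l/4$ of an odd multiple of $h_j$. These multiples are at least $16\tau_l$ apart, while distinct biases differ by between $\tau_l$ and $4\tau_l$. So at most one bias fails. □

Define $\rho_0=1$ and $\rho_j=\operatorname{dist}(\rho_{j-1},2h_j\mathbb Z)$. Then $\rho_j\le h_j\to0$. Every string of length $l$ satisfies
$$\big||R_j|-\rho_j\big|\le2\sum_{i=1}^l(|R_i|-h_i)^+\qquad(j\le l).\tag{4.3}$$
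This follows by induction on $j$, using $\operatorname{dist}(R_j,2h_j\mathbb Z)=\operatorname{dist}(|R_{j-1}|,2h_j\mathbb Z)$ and
$$0\le|R|-\operatorname{dist}(R,2h\mathbb Z)\le2(|R|-h)^+.$$

### 4.2 Three Subroutines

The programs in the next two lemmas do not depend on the string they receive. In both, $0<\sigma\le1$.

**Lemma 4.4 (Powers).** *For each integer $i\ge0$ there is a constant $D_i$, depending only on $i$, with the following property. Let $|\lambda|\le2^{-D_iQ}64^{-m_l}\sigma$. There is a program with at most $D_i$ registers and $D_iQ$ instructions per period which, handed in period $D_it_l$ a stack of scale at least $\sigma$ holding a string $a$ of length $l$, returns $\lambda R_l(a)^i$ in period 0.*

*Proof.* We use induction on $i$. If $i=0$ or $l=0$, a load suffices. Otherwise write
$$R_l^i=1+\sum_{j=1}^l\sum_{r=1}^i\binom ir(-\varepsilon_j)^r\,a_j^r\,\beta^{rt_j}R_{j-1}^{i-r}.$$
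For $j=l,\dots,1$, remove $a_j$ from the stack during the $t_j/2$ periods beginning with period $D_it_j$. Keep copies of the stack from before and after this removal until period $t_j/2$. The stack holding $(a_1,\dots,a_j)$ has scale at least $64^{m_j-m_l}\sigma$.

For each $r$, hand the shorter stack to the program for exponent $i-r$, delayed by $rt_j$. It returns
$$Y=\lambda'\beta^{rt_j}R_{j-1}^{i-r}$$
in period $rt_j$. Between periods $t_j$ and $t_j/2$, apply Lemma 3.3(a) $r$ times, using fresh copies of the longer stack, to obtain $a_j^rY/4^r$. Accumulate these $i$ results in period $t_j/2$. Finally, accumulate the load $2\lambda$ in period 0.

Accumulation halves the term $(j,r)$ some number $h\le ij+1$ of times. The output is therefore correct if
$$\lambda'=2^h4^r\binom ir(-\varepsilon_j)^r\lambda.$$
Since $2^{ij}=t_j^i$ and $\varepsilon_j\le2^{3Q+1-Qt_j}$, we have $|\lambda'|\le2^{O_i(Q)}|\lambda|$ uniformly in $j$. Also $|R_{j-1}|\le2^{Q+2}$. For large $D_i$, the induction hypothesis therefore applies, the stacks are ready in time, and $|Y|\le64^{-m_l}\sigma$, which suffices for Lemma 3.3(a).

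The work for index $j$ lies between periods $t_j/2$ and $D_it_j$. It uses $O_i(1)$ registers and $O_i(Q)$ instructions per period, with constants independent of $D_i$. At most $2+\log_2D_i$ indices are active in any period, so the size bounds hold for large $D_i$. □

**Lemma 4.5 (Violation).** *There is a constant $C$ with the following property. For $|s|\le1$ and $0\le\lambda\le2^{-CN_l}\sigma$, a small program, handed in period $Ct_l$ a stack of scale at least $\sigma$ holding a string $a$ of length $l$, returns $\lambda\nu_s(a)$ in period 0.*

*Proof.* Obtain the prefixes of $a$ as in the previous proof. For each $j$, apply Lemma 4.4 with $i=1$ and delay $t_j$ to get $\lambda_j\beta^{t_j}R_j$. Load $\lambda_j\beta^{t_j}h_j$ in period $2t_j$ and $\lambda_j\beta^{t_j}s$ in period $t_j$. Form the $j$th summand of $\nu_s$ and accumulate it in period $t_j$.

A coefficient $\lambda_j=2^{j+O(1)}\lambda$ compensates for the halvings and is admissible for large $C$. Only $O(1)$ indices are active in any period. □

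**Lemma 4.6 (Digits).** *For each $l\ge0$, a small program on the periods $0,\dots,O(t_l)$ returns four pairs of registers, indexed by $s\in\Sigma_l$. Whenever an $s$-safe string of length $l$ exists, pair $s$ is a stack holding it. The pairs have a common scale $2^{-\mu}\beta^L$, where $\mu=O(N_l)$ and $L=O(t_l)$.*

*Proof.* For $l=0$, use four empty stacks of scale 1. For $l\ge1$, run the program for $l-1$ delayed by $Ct_l$. Use the remaining periods as follows for each $s\in\Sigma_l$. We may assume that an $s$-safe string $a$ exists, since otherwise nothing is required of the content. Let $a^-$ be its prefix of length $l-1$.

*Selecting the prefix.* Since $|s|\le\tau_{l-1}/2$, Lemma 4.3 shows that at least two old pairs hold $a^-$ and at least three hold strings. We have $\nu_s(a^-)=0$. For any other string $a'$ of length $l-1$, the first differing digit gives
$$\nu_s(a')\ge2^{-N_l}\tau_l/4\ge2^{-17N_l}.$$
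Apply Lemma 4.5, with a delay $d=O(t_l)$, to a copy of each old pair. A pair holding $a'$ yields the penalty $\lambda\beta^d\nu_s(a')$.

Halve the old pairs until their scale is at most $\lambda\beta^d2^{-17N_l}$ throughout $J$, and add each penalty to the corresponding content. At least two of the four sums equal the content for $a^-$, and at most one is smaller. The second smallest sum therefore gives a stack holding $a^-$.

*Appending the digit.* Apply Lemma 4.4 to a copy of this stack. With two further loads we obtain
$$v=\lambda'\beta^{d'}(R_{l-1}+s),\qquad w=\lambda'\beta^{d'}e_l,$$
where $\lambda'>0$ and $d'=O(t_l)$. By safety,
$$|v/w-a_l|=|R_l+s|/e_l\le2^{-n_l}-2^{-17N_l}.$$
Halve the stack until its scale is at most $w$ throughout $J$, and append $a_l$ by Lemma 3.3(b).

By (4.1), both $\lambda$ and $\lambda'$ can be taken to be $2^{-O(N_l)}$ times the old value of $2^{-\mu}$. Each rescaling thus needs $O(N_l)$ instructions. The stage adds $O(N_l)$ to $\mu$ and $O(t_l)$ to $L$, and these increments form geometric series. Different stages use different periods and can share their registers. □

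### 4.3 The Telescoping Sum

**Proposition 4.7.** *There are a number $W\ge1$ and a small program on the periods $t\ge1$ that returns $-1/W$ in period 1 for every $\beta\in J$.*

*Proof.* We will choose absolute integers $H\ge1$ and $k$, with $k$ even. Put $\Delta_l=\rho_l^k-\rho_{l-1}^k$. It suffices to give, for each $l\ge1$, a small program on the periods $t_l/2,\dots,O(t_l)$ that returns $2^l\Delta_l/W$. These ranges have bounded overlap. Accumulating the outputs in the periods $t_l/2$ then gives
$$\sum_{l\ge1}\Delta_l/W=-1/W.$$

*Step 1: sixteen candidate strings.* Let $\ell=\max(l-H,0)$. Form a $4\times4$ array with rows indexed by $\Sigma_\ell$ and columns by $\Sigma_l$. Call an entry *valid* if both its biases have safe strings, of lengths $\ell$ and $l$ respectively. Its string $a$ takes its first $\ell$ digits from the row and its remaining digits from the column.

By Lemma 4.3(c), the invalid entries lie in the union of one row and one column. By Lemma 4.3(a,b), there is a $2\times2$ subarray of valid entries that all carry the same $0$-feasible string.

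We can build a stack for each valid entry from Lemma 4.6. Remove the last $l-\ell$ digits from the column's stack, using Lemma 3.3(a) to multiply each by a positive register of size $2^{-O(N_l)}$. Then rescale the row's stack and append these digits by Lemma 3.3(b). The resulting scale is at least $2^{-O(N_l)}$, with a constant independent of $H$.

By (4.1) and the preceding lemmas, there is an absolute integer $\kappa\ge1$, *independent of $H$ and $k$*, such that the following operations are available for every valid entry.

1. For $i\le k$ and $t_l\le d\le kt_l$, we can return $\lambda\beta^dR_\ell^i$ in period $d$, provided $|\lambda|\le2^{-D_iQ-\kappa N_\ell}$. This uses a fresh run of Lemma 4.6 at level $\ell$, followed by Lemma 4.4, with the whole computation delayed by $d$.
2. Between periods $t_l$ and $t_l/2$, we can multiply a register $Y$ by $a_j/4$ for $\ell<j\le l$, provided $|Y|\le2^{-\kappa N_l}$.
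3. We can return $\lambda\beta^{t_l}\nu_0(a)$ in period $t_l$, provided $0\le\lambda\le2^{-\kappa N_l}$.

Choose $H$ with $2^H\ge8\kappa$, and put $k=2^{H+1}(\kappa+3)+2$.

Suppose first that $l>H$, and put $\delta=2^{1-N_\ell/2}$. For a valid entry, (4.2) shows that $|R_\ell|$, the $e_j$ with $j>\ell$, and the $\rho_j$ with $j\ge\ell$ are all at most $\delta$. Hence $|R_j|\le(H+1)\delta$ for $\ell\le j\le l$. Moreover,
$$\delta^{k-1}=O\big(2^{-(\kappa+3)N_l}\big).\tag{4.4}$$
Let $M=2^{l+C}/W$, where $2^C$ compensates for the fixed expression evaluated in Step 4. For $Q\ge8$ we have $M=O(2^{N_l/8}/W)$.

*Step 2: the increment for one string.* Substitute $R_l=R_\ell-\sum_{\ell<j\le l}a_je_j$, and likewise for $R_{l-1}$. Then $R_l^k-R_{l-1}^k$ is a sum of $O(1)$ terms
$$\pm R_\ell^i\prod_{r=1}^{k-i}a_{j_r}e_{j_r},\qquad \ell<j_r\le l,$$
in each of which at least one $j_r$ equals $l$.

For such a term, use operation 1 with $d=\sum_rt_{j_r}$ and $\lambda=\pm4^{k-i}M\prod_r\varepsilon_{j_r}$. This is allowed for large $W$, because
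$$|\lambda|=O(M\varepsilon_l)=O(2^{-N_l/8}/W)=O(2^{-\kappa N_\ell}/W).$$
The result $Y$ has size $O(M\delta^k)$. By (4.4), this is at most $2^{-\kappa N_l}$ for large $W$. Applying operation 2 for each $r$ now gives exactly $M$ times the term.

*Step 3: an exact penalty.* Put
$$\Lambda=4k((H+1)\delta)^{k-1}2^{2N_l},\qquad T(a)=R_l^k-R_{l-1}^k+\Lambda\beta^{t_l}\nu_0(a).$$
By (4.4), $M\Lambda\le2^{-\kappa N_l}$ for large $W$. Operation 3 therefore supplies $M$ times the last term of $T(a)$.

Since $k$ is even, (4.3) and the mean value theorem give
$$|R_l^k-R_{l-1}^k-\Delta_l|\le4k((H+1)\delta)^{k-1}\sum_{j=1}^l(|R_j|-h_j)^+\le\Lambda\beta^{t_l}\nu_0(a).$$
Thus $T(a)\ge\Delta_l$ at every valid entry, with equality when $a$ is $0$-feasible.

*Step 4: selection.* Run these computations for all sixteen entries. Invalid entries yield arbitrary values. Every $2\times2$ subarray contains a valid entry, and one such subarray consists entirely of values $\Delta_l$. Therefore
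$$\Delta_l=\min_{2\times2\text{ subarrays}}\ \max_{\text{entries}}\ T.$$
This is a fixed expression in the registers already computed. Evaluating it in period $t_l/2$ returns $2^l\Delta_l/W$.

The lower bounds required of $W$ were uniform in $l>H$. For the finitely many $l\le H$, use the same construction with $\delta=2^{Q+2}$. Every size requirement is then met by increasing $W$. □

## 5 Problem Solvability

### 5.1 Stochastic Transitions

**Theorem 5.1.** *There is an integer $w$ with the following property. Let $\alpha_0\in(0,1)$, and let $E\subseteq[\alpha_0,1]$ be closed. There are a process with $w$ states, finitely many actions and stationary, strictly positive transition probabilities, and a separated forecast $\phi$, such that for every $\alpha\in[\alpha_0,1)$,*
$$\phi\text{ is well-posed at }\alpha\iff\alpha\notin E.$$
*In particular, $\phi$ can be chosen to have no forecast horizon at any $\alpha\in[\alpha_0,1)$.*

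*Proof.* Put $\beta=\alpha/2$ and $\beta_0=\alpha_0/2$.

*The program.* Write $(0,1)\setminus\frac12E$ as a union of open intervals $(u_t,v_t)$, $t\ge1$, with repetitions allowed. Using loads in periods $t+1$ and $t$, accumulate in each period $t$ a fixed positive multiple of
$$\beta^t\big(\min(\beta-u_t,\,v_t-\beta)\big)^+.$$
The output $f\ge0$ vanishes exactly on $\frac12E$. Averaging it with the output of Proposition 4.7 gives a register $y=(f-1/W)/2$ in period 1. The combined program has an absolute number of registers and at most $K$ instructions per period, for some $K$.

*The process.* Take two disjoint copies of the states of Lemma 3.2, and let $s_0$ be any state. The actions are all distributions $p$ on these states with entries in $2^{-K}\mathbb Z$. For now, action $p$ draws the next state from $p$, and the discount factor is $\beta$.

In periods $t\ge1$, give the permitted actions within each copy their costs from Lemma 3.2. Give all other actions cost 5. In period 0, permit two actions:

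- moving to $y^+$ in the first copy, at cost $1/(2W)$;
- moving to $y^-$ in the second copy, at cost 0.

Give the other first decisions distinct costs in $[5,6]$. The forecast is then separated.

Since $\beta\le1/2$, a strategy using only permitted actions costs at most 2 from any period on, in current value. So no other action is ever optimal. The optimal costs of the two permitted first decisions differ by
$$\frac1{2W}+U_1(y^+)-U_1(y^-)=\frac{f(\beta)}2.$$
If $\alpha\notin E$, the optimal first decision is unique, and Lemma 2.3 applies.

If $\alpha\in E$, the two decisions are tied. For any $N\ge1$, add 1 to every period $N$ cost in one copy. Permitted strategies now cost at most 3, so the other actions remain nonoptimal. Entering the other copy becomes the unique optimal first decision. Either copy can be chosen, so $N$ is not a forecast horizon. Dividing all costs by 6 puts the forecast and these perturbations in $[0,1]$.

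*Positive transitions.* Now let action $p$ draw the next state from $(p+\pi)/2$, where $\pi$ is uniform, and use discount factor $\alpha$. In current values, the optimality equation becomes
$$V_t(s)=\min_p\big[c_t(s,p)+\beta\,p\cdot V_{t+1}\big]+\beta\,\pi\cdot V_{t+1}.$$
Let $V'$ be the value function of the previous process. Then $V_t=V'_t+k_t$, where $(k_t)$ is the bounded scalar solution of $k_t=\alpha k_{t+1}+\beta\,\pi\cdot V'_{t+1}$. The two processes therefore have the same optimal actions for every forecast, and hence the same forecast horizons. □

By Lemma 2.3, the interval $[\alpha_0,1)$ cannot be replaced by $(0,1)$.

### 5.2 Deterministic Transitions

**Theorem 5.2.** *Suppose the transitions are deterministic, possibly varying with the period, and $\phi$ is separated. Then the set of $\alpha\in(0,1)$ at which $\phi$ is not well-posed has Hausdorff dimension zero.*

*Proof.* Let there be $w$ states, and let the immediate costs of the first decisions differ by at least $\gamma>0$. It suffices to consider $\alpha\le\bar\alpha$ for a fixed $\bar\alpha<1$.

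*Counting polynomial pieces.* The minimum cost between two given states $n$ periods apart, discounted to the earlier period, is piecewise polynomial in $\alpha$ with degree less than $n$. Let $B(n)$ be the largest number of pieces for spans of at most $n$ periods, so that $B(1)=1$.

Following [7], condition on the state at the midpoint. The resulting $2w$ functions have a common partition into at most $2wB(\lceil n/2\rceil)$ intervals. On each interval we minimize over at most $w$ polynomials, which gives at most $w^2n$ pieces. Hence
$$B(n)\le2w^3nB(\lceil n/2\rceil).$$
After minimizing over the terminal state, each difference $V_x^N-V_y^N$ has $\exp(O(\log^2N))$ pieces. For $x\ne y$, each piece is a polynomial $F$ with coefficients in $[-1,1]$ and $|F(0)|\ge\gamma$.

*Where a piece is small.* Fix $\bar\alpha<r<r'<1$. By Jensen's formula, $F$ has at most $q$ zeros $z_i$ in $|z|\le r$, where $q\ge1$ is independent of $F$. Write $F=G\prod_i(z-z_i)$. Then $|G(0)|\ge\gamma$, and the maximum principle gives
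$$|G|\le M:=(1-r')^{-1}(r'-r)^{-q}\qquad(|z|\le r').$$
Harnack's inequality for $\log(M/|G|)$ on $|z|<r$ gives $|G|\ge\eta$ on $[0,\bar\alpha]$, with $\eta>0$ independent of $F$. Thus $|F(\alpha)|\le\epsilon<\eta$ places $\alpha$ within $(\epsilon/\eta)^{1/q}$ of some $z_i$.

*Covering the unsolvable set.* If $N$ is not a forecast horizon, Lemma 2.3 gives $x\ne y$ with
$$|V_x^N(\alpha)-V_y^N(\alpha)|\le\bar\alpha^N/(1-\bar\alpha).$$
For every large $N$, the unsolvable set is therefore covered by $\exp(O(\log^2N))$ intervals of length $O(\bar\alpha^{N/q})$. Its Hausdorff dimension is zero. □

## 6 Conclusions

The almost-everywhere solvability of asset selling does not follow from finiteness of the model. For finite deterministic processes with separated forecasts, a discount factor drawn from any density makes the problem well-posed with probability one. For stochastic processes, every discount factor above a prescribed positive level can be unsolvable, even when only the costs vary with time and every transition probability is positive.

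The number of states in Theorem 5.1 is absolute but very large, and we have not computed it. The number of actions in our construction depends on $\alpha_0$. The least number of states that allows an unsolvable interval remains open.

## Appendix

### A.1 Proof of Lemma 3.3

Five instructions compute
$$g(y,z)=\tfrac18\big(|y+z|-|y-z|\big)=\tfrac14\operatorname{sgn}(yz)\min(|y|,|z|).$$
If a stack $(u,z)$ has top $x$, then $xz\ge u/6$. Hence $X=g(z,u/8)=xu/32$, and
$$\big(u/64,\ (z/8-X)/2\big)$$
is the stack with its top removed. Conversely, given a register $X=xu$, the pair $(u,(z+X)/4)$ is the stack with $x$ added.

(a) Start an accumulator at $Y/4$, and remove $x_n,\dots,x_1$ in turn. Each removal yields a register $X$ of sign $x_i$ with $|X|\ge64^{-n}u\ge|Y|$. Accumulate $g(Y,X)=x_iY/4$. The final value is
$$\Big(2^{-n}+\sum_i2^{-i}x_i\Big)Y/4=aY/4.$$

(b) Let $S_i=v/w-2^{-n}-\sum_{j\le i}x_j2^{-j}$. The hypothesis gives $x_iS_{i-1}\ge2^{-b}$ for $1\le i\le n$. Compute
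$$F_0=(v-2^{-n}w)/2,\qquad F_i=\big(|F_{i-1}|/2-8^{-i}w\big)/2,$$
maintaining $8^{-i}w$ by halving. With $x_0=1$, induction gives $F_i=4^{-i}x_iS_iw/2$.

Halve the stack until its scale is $X_0=2^{-b-1}u$, and set $X_i=g(F_{i-1},X_{i-1})$. The register $F_{i-1}$ has sign $x_{i-1}x_i$ and absolute value at least $4^{1-i}X_0$. Hence $X_i=4^{-i}x_iX_0$. At step $i$, divide the stack by 4 and add $x_i$ using $X_i$. □

### A.2 Proof of Lemma 4.1

A boundary polynomial has the form $P=1-c\beta^2-q(\beta)$. By (4.2), $|q|\le1/3$ and $|\beta q'|\le1/3$. Therefore
$$(P/\beta^2)'=\beta^{-3}(-2+2q-\beta q')\le-1.$$
The set $\{\beta\in J:|P|\le3\tau_j\}$ thus has diameter at most $6\tau_j/\beta_0^2\le2^Q\tau_j$. Every boundary polynomial also has Lipschitz constant at most $2^{Q+4}$ on $J$.

Suppose $\varepsilon_1,\dots,\varepsilon_{j-1}$ have been chosen. For each $P$ of level less than $j$ for which this set is nonempty, fix a point $\beta_P$ in it. If $P$ and a polynomial $\tilde P$ of level $j$ violate the lemma, then
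$$|\tilde P(\beta_P)|\le2^{2Q+5}\tau_j.$$
The number $\tilde P(\beta_P)$ is an affine function of $\varepsilon_j$. Since $a_j\mp2^{-n_j}$ is an odd multiple of $2^{-n_j}$, its slope has absolute value at least $2^{-n_j}\beta_0^{t_j}\ge2^{-3N_j}$. Each pair thus excludes an interval of values of $\varepsilon_j$ of length at most $2^{5N_j}\tau_j$.

There are at most $2^{4N_j}$ boundary polynomials of levels at most $j$. The excluded values therefore have measure at most $2^{13N_j}\tau_j=2^{-2N_j}$. This is less than the length $2^{3Q-N_j}$ of the range of $\varepsilon_j$, so a suitable value exists. □
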